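# Depth, Not Sparsity: Gradient Correlation of ReLU Networks under Every Mask

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient correction helps only while the current gradient stays correlated with the gradient at a stored snapshot. Lei et al. measured this correlation under Gaussian weight noise and found it lower in sparser networks. We ask how much of such a drop a mask can cause by itself. For ReLU networks of depth $L$ with Gaussian weights, we prove bounds that hold for **every mask and every width**. The area under the correlation curve is always exactly $1/L$. At every noise level, the epoch-averaged correlation is at least **3/5** of its value in the infinitely wide dense network. To first order in the noise, that dense network is the worst of all masks. For random masks of bounded mean fan-in, we also find the whole curve at large depth. Five weights per neuron give the dense curve with the noise multiplied by **0.928**, while four weights per neuron tolerate noise larger by a factor of order $L$.

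## 1 Introduction

AGENT [1] corrects a stochastic gradient with an old gradient and weights the correction by the correlation between the two. Its motivation is an experiment: perturb a network's weights with Gaussian noise and compare the gradients before and after. In trained ResNets, the correlation fell from 0.60 without pruning to 0.16 or less at 95% sparsity. A mask changes both the wiring and the weights that training produces, so the experiment does not show which is responsible. We fix the law of the weights and vary the wiring.

***Question 1.*** *Among all masks, which ones lose gradient correlation fastest?*

Masks include bottlenecks, neurons with a single input, and strongly dependent neurons, so wide-network approximations cannot answer this. We prove a comparison inequality that needs no averaging over neurons. At small noise, it identifies the wide dense network as the worst case.

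***Question 2.*** *How sparse must a random mask be before its correlation curve changes?*

We show that at large depth the curve keeps its dense shape down to a mean fan-in of about 4.15. Below that value it becomes the curve of a linear network, whose epoch-averaged correlation is an upper bound for every mask.

## 2 Related Work

**Gradient Correction:** SVRG [2] gives the old gradient weight one, which often fails in deep networks [3]. AGENT [1] and $\alpha$-SVRG [4] use smaller weights. These papers measure the relevant correlation but do not derive it from the architecture.

**Dense Random Networks:** At infinite width, correlations follow the arc-cosine recursion [5, 6]. Such recursions have been used to study large depth [7], weight perturbations [8] and dropout [9]. Related questions concern shattered gradients [10] and the noise sensitivity of threshold networks [11]. At finite width, Hanin and Nica [12] replace the ReLU gates of one forward pass by independent coins. Our Lemma 1 is a counterpart for two coupled passes, where their equality in law becomes an inequality. Jakub and Nica [13] treat two passes by an expansion in the inverse width.

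**Sparse Random Networks:** Golubeva et al. [14] compute sparse kernels with one hidden layer. Yang and Wang [15] show that random pruning preserves the tangent kernel when the fan-in is at least of order $L^6$. Recent work treats Jacobian norms [16] and magnitude pruning [17] in wide limits. Theorem 1 below has no condition on width or fan-in, and Theorem 2 keeps the fan-in fixed as $L\to\infty$.

The threshold in Theorem 2 is the classical nondegeneracy condition for multiplicative cascades [18, 19]. What we add is the gradient correlation on both sides of it.

## 3 Preliminaries: Gradient Correlation

A network has layers $0,\dots,L$. Layer 0 holds the input, $h_u=x_u$. For a neuron $v$ in a later layer,
$$z_v=\sum_u m_{vu}\theta_{vu}h_u,\qquad h_v=(z_v)_+,$$
where $u$ runs over the previous layer and $y_\pm=\max(\pm y,0)$. The entries $m_{vu}\ge0$ encode the mask and any scale factors. The output $f(\theta)$ is the pre-activation of the single neuron in layer $L$.

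Let $\theta,\eta$ be independent standard Gaussian arrays, and set
$$\theta'=\rho\theta+\sqrt{1-\rho^2}\,\eta,\qquad \rho=\cos\vartheta\in[0,1].$$
Primes on $f,z,h$ denote values at $\theta'$. By homogeneity, this perturbation is the same, up to a constant factor in the gradient, as adding noise of relative size $\tan\vartheta$ to the active weights. Define
$$C(\rho)=\frac{\mathbb E\langle\nabla f(\theta),\nabla f(\theta')\rangle}{\mathbb E\|\nabla f(\theta)\|^2},\qquad \bar C(\rho)=\frac1{1-\rho}\int_\rho^1C(r)\,dr. \tag{1}$$

These are the weights that AGENT tries to estimate. Take the square loss and labels $y=f(\theta;x)+\varepsilon$, with independent centered noise of variance $\sigma^2>0$. The snapshot $\theta$ then minimizes the population loss, and
$$g_{\rm old}=-\varepsilon\nabla f(\theta),\qquad g_{\rm new}=(f'-f-\varepsilon)\nabla f(\theta').$$
Taking variances over the data and averaging over the weights gives
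$$\mathbb E\operatorname{Var}(g_{\rm new}-c\,g_{\rm old})=\mathbb E\operatorname{Var}(g_{\rm new})+\sigma^2\,\mathbb E\|\nabla f\|^2\,\big(c^2-2c\,C(\rho)\big).$$
The best weight is therefore $c=C(\rho)$, and SVRG reduces the variance exactly when $C(\rho)>1/2$. If the correlation of the parameters falls at a constant rate from 1 to $\rho$ during an epoch, the best constant weight for that epoch is $\bar C(\rho)$.

## 4 Method

### 4.1 From Gradients to Outputs

Let $\xi(\rho)=\mathbb E ff'/\mathbb Ef^2$. The function $f$ is continuous and piecewise polynomial in $\theta$. If $f_j$ is its Hermite component of degree $j$, the standard Gaussian identities [20] give
$$\mathbb Eff'=\sum_j\rho^j\,\mathbb Ef_j^2,\qquad \mathbb E\langle\nabla f(\theta),\nabla f(\theta')\rangle=\sum_j j\rho^{j-1}\,\mathbb Ef_j^2. \tag{2}$$
Thus $C(\rho)=\xi'(\rho)/\xi'(1)$, and $C$ is increasing and convex. If each layer has its own correlation $\rho_\ell\in[0,1]$, the same expansion shows that $\mathbb Eff'$ increases in each $\rho_\ell$.

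### 4.2 Sign Changes Determine the Curve

Write $Z_v=(z_v,z_v')^\top$ and $H_v=(h_v,h_v')^\top$. Let $R_r$ multiply the off-diagonal entries of a $2\times2$ matrix by $r$. Fix the mask and input. Given the earlier layers, the vectors $Z_v$ in one layer are independent centered Gaussians with covariances
$$\Sigma_v=R_\rho\Big(\sum_um_{vu}^2H_uH_u^\top\Big). \tag{3}$$
Since $Z_u$ and $-Z_u$ have the same law, above layer 1 we get
$$\mathbb Ez_v^2=\frac12\sum_um_{vu}^2\,\mathbb Ez_u^2,\qquad \mathbb Ez_vz_v'=\frac\rho2\sum_um_{vu}^2\big(\mathbb Ez_uz_u'+\mathbb E(z_uz_u')_-\big). \tag{4}$$
Only the sign-change term $\mathbb E(z_uz_u')_-$ is unknown. For a standard Gaussian pair with correlation $\cos\alpha$, it equals [5]
$$\psi(\cos\alpha)=\frac{\sin\alpha-\alpha\cos\alpha}{\pi}\le\frac{\alpha^3}{3\pi}.$$
Note that $\psi'(r)=-\arccos(r)/\pi$, and that $\psi(1-y)\sim(2y)^{3/2}/(3\pi)$ as $y\to0$.

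In a sparse network, $Z_u$ can be far from Gaussian. We bound its sign-change term by removing the ReLUs below it one at a time.

### 4.3 Connection to Other Networks

**Linear Networks:** Without ReLUs, $\xi=\rho^L$ and $C=\rho^{L-1}$.

**Wide Dense Networks:** In the infinite-width limit [5, 6], $\xi=r_L$, where
$$r_0=1,\qquad r_{\ell+1}=\rho\big(r_\ell+\psi(r_\ell)\big).$$
We write $C_\infty=L^{-1}\,dr_L/d\rho$ and $\bar C_\infty=(1-r_L)/(L(1-\rho))$.

## 5 Theoretical Justification

All proofs are in Appendix A.

**Assumption 1** (Any mask). The mask and input are independent of $(\theta,\eta)$, and $0<\mathbb Ef^2<\infty$.

**Theorem 1.** *Under Assumption 1, the following hold for all $L\ge1$ and $\rho=\cos\vartheta\in[0,1)$.*

*(a) $\displaystyle\int_0^1C(r)\,dr=\frac1L$.*

*(b) $\displaystyle\frac35\,\bar C_\infty(\rho)\le\bar C(\rho)\le\frac{1-\rho^L}{L(1-\rho)}$.*

*(c) With $S_L=\frac{2}{3\pi L}\sum_{\ell=1}^{L-1}\ell^{3/2}$,*
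$$1-\bar C(\rho)\le S_L\vartheta+\frac{L-1}4\vartheta^2,\qquad\text{while}\qquad 1-\bar C_\infty(\rho)=S_L\vartheta+O_L(\vartheta^2).$$

**Remark 1** (Curves Must Cross). By (a), pruning cannot lower the correlation at one noise level without raising it at another. This is why (b) compares epoch averages. By (c), the constant $S_L$ is optimal at every depth, and the wide dense network attains it.

**Remark 2** (When SVRG Works). Monotonicity and convexity give $2\bar C-1\le C\le\bar C$. Hence, for every mask, $C>3/4$ when $\vartheta\le L^{-3/2}$, and $C<1/2$ when $1-\rho>2/L$. The noise that SVRG tolerates always lies between the orders $L^{-3/2}$ and $L^{-1/2}$.

Both ends occur for very sparse random masks.

**Assumption 2** (Wide random mask). The network is a random tree rooted at the output. Each neuron above layer 1 has an independent number $K$ of inputs, all with $m_{vu}^2=2/k$. Here $k=\mathbb EK>0$ and $\mathbb EK^2<\infty$. Layer-1 pre-activations are standard Gaussian.

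This tree is the local limit, as the width grows, of a mask in which each neuron picks its inputs at random. Poisson $K$ corresponds to the Erdős–Rényi masks that initialize SET [21].

Let $k_*=e^{2-\gamma_E}\approx4.149$, where $\gamma_E$ is Euler's constant. Let $G(x)=\mathbb Ex^K$. For $k>2$, let $q$ be the unique root in $[0,1)$ of $q=(1+G(q))/2$, and put
$$\beta=1-G'(q)/k.$$
Finally, let $V(t)=v(1)$, where $v'=1-\frac{2t}{3\pi}v^{3/2}$ and $v(0)=0$, and put $W(t)=V(t)+\frac t2V'(t)$.

**Theorem 2.** *Under Assumption 2, fix $t>0$ and let $L\to\infty$.*

*(a) If $k>k_*$ and $\rho=1-t^2/(2L^3)$, then $C(\rho)\to W(\beta t)$, while $C_\infty(\rho)\to W(t)$.*

*(b) If $k<k_*$ and $\rho=1-t^2/(2L)$, then $C(\rho)\to e^{-t^2/2}$.*

**Remark 3** (Size of the Effect). Above the threshold, sparsity only multiplies the noise by $\beta<1$. The factor arises because a neuron with a single active input cannot change sign when that input is rescaled.

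| Fan-in | 5 | 6 | 10 | Poisson(5) | Poisson(10) |
|---|---|---|---|---|---|
| $\beta$ | 0.928 | 0.966 | 0.998 | 0.893 | 0.993 |

## 6 Discussion and Conclusion

In Gaussian ReLU networks, no mask reduces AGENT's best epoch weight below 3/5 of the wide dense value. At small noise, no mask reduces it to first order. Deep random masks, away from the critical fan-in, keep their correlation at least as long as the dense network does.

These results do not contradict the measurements in [1]. They point to causes other than wiring: the scale and structure of trained weights relative to a fixed noise level, normalization and skip connections, or noise on pruned positions.

Two questions remain open. We do not know whether 3/5 can be replaced by 1, and we have not treated $k=k_*$.

## A Appendix: Theoretical Proofs

### A.1 Analysis Framework

- Lemma 1 removes one ReLU. Its proof uses the Fourier formula for absolute moments, as in [22].
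- Lemma 2 repeats this step, in the manner of Lindeberg's replacement method. It yields Theorem 1.
- Lemmas 3–5 compute the sign-change term on a random tree. They yield Theorem 2(a).

Throughout, $N$ with any decoration denotes an independent standard Gaussian. For a positive semidefinite $2\times2$ matrix $\Sigma$ with diagonal entries $a,b$ and off-diagonal entry $c$, define
$$F(\Sigma)=F(a,b,c)=\mathbb E(YY')_-=\sqrt{ab}\;\psi\big(c/\sqrt{ab}\big),\qquad (Y,Y')\sim\mathcal N(0,\Sigma),$$
with $F=0$ if $ab=0$. Put $F_r=F\circ R_r$. These functions are continuous and homogeneous of degree one.

### A.2 Lemmas for Every Mask

**Lemma 1.** *Let $A,\Sigma\succeq0$, $r\in[0,1]$ and $Z\sim\mathcal N(0,\Sigma)$. Then*
$$\mathbb EF_r(A+Z_+Z_+^\top)\le\mathbb EF_r(A+N_+^2\Sigma).$$
*If $A=0$, the gap is at least $\frac r2F(\Sigma)$.*

*Proof.* We first show that, for every $Z=(z,z')^\top$,
$$F_r(A+Z_+Z_+^\top)+F_r(A+Z_-Z_-^\top)\le F_r(A)+F_r(A+ZZ^\top). \tag{5}$$
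If $zz'\ge0$, the two sides agree. Otherwise, let $R_rA$ have entries $(a,b,c)$. The derivative $\partial_aF=\sqrt{ab-c^2}/(2\pi a)$ increases in $b$, so
$$F(a+z^2,b,c)+F(a,b+z'^2,c)\le F(a,b,c)+F(a+z^2,b+z'^2,c).$$
Since $F$ decreases in $c$ and $zz'<0$, we may replace the last $c$ by $c+rzz'$. This proves (5).

Next we show that
$$\mathbb EF_r(A+ZZ^\top)\le\mathbb EF_r(A+N^2\Sigma). \tag{6}$$
Let $(Y,Y')$ be centered Gaussian given a random covariance $B$, and let $\varphi(s)=\mathbb Ee^{-s^\top Bs/2}$. The formula $\pi|y|=\int_{\mathbb R}(1-\cos sy)s^{-2}ds$ and Tonelli's theorem give
$$\pi^2\,\mathbb E|YY'|=\iint\frac{1-\varphi(s_1,0)-\varphi(0,s_2)+\frac12\varphi(s_1,s_2)+\frac12\varphi(s_1,-s_2)}{s_1^2s_2^2}\,ds.$$
Compare $B=R_r(A+ZZ^\top)$ with $B=R_r(A+N^2\Sigma)$. They give the same $\mathbb EYY'$ and the same $\varphi$ on the axes. Since $2(YY')_-=|YY'|-YY'$, it suffices to show that the first choice gives the smaller $\varphi$.

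The form $s^\top R_r(ZZ^\top)s=Z^\top R_r(ss^\top)Z$ is positive semidefinite in $Z$. It therefore has the law of $\nu_1N_1^2+\nu_2N_2^2$, where $\nu_i\ge0$ and $\nu_1+\nu_2=s^\top R_r(\Sigma)s$. The required comparison is
$$\big((1+\nu_1)(1+\nu_2)\big)^{-1/2}\le(1+\nu_1+\nu_2)^{-1/2},$$
which holds. This proves (6).

Take expectations in (5), use the symmetry of $Z$, and apply (6). The stated inequality follows, because $N_+^2$ is an equal mixture of $0$ and $N^2$.

If $A=0$ and $zz'<0$, the left side of (5) is zero and the right side is $|zz'|\psi(-r)\ge r|zz'|$. This gives the gap. ∎

**Lemma 2.** *Every neuron $o$ in layer $\ell$ satisfies $\mathbb E(z_oz_o')_-\le\psi(\rho^\ell)\,\mathbb Ez_o^2$.*

*Proof.* Fix the mask and input. Put $\lambda_o=1$, and $\lambda_v=0$ for the other neurons of layer $\ell$. Going down the layers, define
$$\mu_u=\sum_v\lambda_vm_{vu}^2,\qquad\lambda_u=\mu_u(N_u)_+^2,\qquad I_j=\mathbb EF_{\rho^j}\Big(\sum_{u\in\text{layer }\ell-j}\lambda_u\Sigma_u\Big). \tag{7}$$
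Then $I_0=\mathbb E(z_oz_o')_-$. For $1\le j<\ell$, equation (3) gives
$$I_{j-1}=\mathbb EF_{\rho^j}\Big(\sum_{u\in\text{layer }\ell-j}\mu_uH_uH_u^\top\Big).$$
Condition on the $\mu_u$ and on the layers below $\ell-j$. The $Z_u$ are then independent Gaussians. By Lemma 1, replacing $H_uH_u^\top$ by $(N_u)_+^2\Sigma_u$, one neuron at a time, never decreases the expectation. Hence $I_{j-1}\le I_j$.

In layer 1, $\Sigma_u$ has both diagonal entries equal to $\mathbb Ez_u^2$, and correlation $\rho$. So
$$I_{\ell-1}=\psi(\rho^\ell)\sum_{u\in\text{layer }1}\mathbb E\lambda_u\,\mathbb Ez_u^2=\psi(\rho^\ell)\,\mathbb Ez_o^2,$$
where the last step uses the first identity in (4). ∎

### A.3 Lemmas for Random Masks

**Lemma 3.** *Let $P,Q$ be independent $\mathcal N(0,\Lambda)$ vectors in dimension at least two, with $\Lambda\succ0$. If $Q^\perp$ is the part of $Q$ orthogonal to $P$, then $\mathbb E\big[\|Q^\perp\|^3/\|P\|\big]=\operatorname{tr}\Lambda$.*

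*Proof.* For an independent standard Gaussian vector $w$, we compute
$$\lim_{\epsilon\to0}\frac{\sqrt{2\pi}}{2\epsilon\,\mathbb E|N|^3}\;\mathbb E\big[|w\cdot Q|^3\,\mathbf 1\{|w\cdot P|\le\epsilon\}\big]$$
in two ways. Conditioning on $w$ gives $\mathbb Ew^\top\Lambda w=\operatorname{tr}\Lambda$, by monotone convergence. Conditioning on $(P,Q)$ gives $\mathbb E[\|Q^\perp\|^3/\|P\|]$, by dominated convergence. The dominating function is a constant times $\|Q\|^3/\|P\|$, which is integrable in dimension at least two. ∎

Now adopt Assumption 2. Let $Z_i=(z_i,z_i')^\top$, $H_i$ and $\Sigma_i$ belong to a generic neuron of layer $i$. Put $\xi_i=\mathbb Ez_iz_i'$ and $T_i=\mathbb E(z_iz_i')_-$. By (4) and Lemma 2,
$$\mathbb Ez_i^2=1,\qquad\xi_{i+1}=\rho(\xi_i+T_i),\qquad\xi_i\ge\rho^i,\qquad 0\le T_i\le\psi(\rho^i). \tag{8}$$

On a tree, $\lambda_u$ in (7) is a product of independent factors $\frac2kN_+^2$. Let $|u|$ be the distance of $u$ from the root. On the infinite tree, $M_j=\sum_{|u|=j}\lambda_u$ is a martingale of mean one, and $z_i$ has the law of $\sqrt{M_{i-1}}\,N$. Moreover,
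$$\mathbb E\sum_{|u|=j}\lambda_u^p=\chi(p)^j,\qquad\chi(p)=(2/k)^{p-1}\,\mathbb E|N|^{2p}.$$
From $\mathbb E|N|^{2p}=2^p\Gamma(p+\frac12)/\sqrt\pi$ we get $\chi(1)=1$ and $\chi'(1)=\log(k_*/k)$.

For the rest of this subsection, let $k>k_*$, fix $p\in(1,2)$ with $\chi:=\chi(p)<1$, and let $\rho=1-s/L^3$ with $s>0$ fixed. Put $\Delta_i=L(z_i-z_i')$. Uniformly in $i\le L$, (8) gives
$$\mathbb E\Delta_i^2=2L^2(1-\xi_i)\le2s,\qquad|\xi_{i+1}-\xi_i|=O(L^{-3}). \tag{9}$$

**Lemma 4.** *The variables $z_i$ and $\Delta_i$ have bounded moments of order $2p$, uniformly in $i\le L$. The limit $M=\lim M_j$ has mean one, and $\mathbb P(M=0)=G(q)$. If $i=i(L)\le L$ tends to infinity and $\mathbb E\Delta_i^2\to d^2$ with $d\ge0$, then*
$$\liminf\mathbb P(H_i=0)\ge q,\qquad(z_i,\Delta_i)\Rightarrow\sqrt M\,(N,dN').$$

*Proof.* *Moments.* For i.i.d. $Y_u\ge0$, expand $(\sum Y_u)^p=\sum_uY_u(\sum_vY_v)^{p-1}$. Subadditivity and concavity of $y^{p-1}$ give
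$$\Big\|\sum_{u\le K}Y_u\Big\|_p\le k^{1/p}\|Y\|_p+\|K\|_p\,\mathbb EY.$$
Taking $Y_u=h_u^2$ yields $\|z_{i+1}^2\|_p\le\chi^{1/p}\|z_i^2\|_p+O(1)$.

Given the previous layer, $\Delta_{i+1}$ is centered Gaussian with variance
$$\frac2k\sum_u\big[L^2(h_u-h_u')^2+2L^2(1-\rho)h_uh_u'\big].$$
The identity $|z_+-z_+'|+|z_--z_-'|=|z-z'|$ and symmetry give $\mathbb E|h-h'|^{2p}\le\frac12\mathbb E|z-z'|^{2p}$. Together with (9), this yields $\|\Delta_{i+1}^2\|_p\le\chi^{1/p}\|\Delta_i^2\|_p+O(1)$.

Both sequences are therefore bounded. In particular, $M_j$ has bounded $p$th moments, so $\mathbb EM=1$.

*Zeros.* The number $\mathbb P(M=0)<1$ is a fixed point of $x\mapsto G((1+x)/2)$, so it equals $G(q)$. Iterating this map from zero shows that $\mathbb P(M_j=0)\to G(q)$ as well. Hence $\mathbb P(0<|z_i|\le L^{-1/2})\to0$, and
$$\mathbb P(z_iz_i'<0)\le\mathbb P(0<|z_i|\le L^{-1/2})+\mathbb P(|\Delta_i|>L^{1/2})\to0.$$
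Put $q_i=\mathbb P(H_i=0)$. We have $\mathbb P(Z_i=0)=\mathbb P(\Sigma_i=0)=G(q_{i-1})$, so symmetry gives
$$q_i=\tfrac12+\tfrac12G(q_{i-1})-\tfrac12\mathbb P(z_iz_i'<0). \tag{10}$$
Iterate (10) any fixed number of times, starting from the lower bound zero. This gives $\liminf q_i\ge q$.

*Weak limit.* Let $\varphi_i$ be the characteristic function of $(z_i,\Delta_i)$. Since $L^2(1-\rho)\to0$, using $\theta_u$ for $\theta_u'$ in layer $i$ changes this pair by $o(1)$ in mean square.

Condition on the unordered pair $\{Z_u,-Z_u\}$. If $z_uz_u'\ge0$, then $\theta_uH_u$ and $(N_u)_+Z_u$ have the same conditional law. Their total variation distance thus tends to zero. Repeating these two replacements for a fixed number $j$ of layers gives
$$\varphi_i(\tau)=\mathbb E\prod_{|u|=j}\varphi_{i-j}(\sqrt{\lambda_u}\,\tau)+o(1).$$
The pair $(z_{i-j},\Delta_{i-j})$ is symmetric. By (9), its covariance $D$ tends to $\operatorname{diag}(1,d^2)$, since the off-diagonal entry is $L(1-\xi_{i-j})$. The moment bound gives $\varphi_{i-j}(\tau)=e^{-\tau^\top D\tau/2}+O(\|\tau\|^{2p})$ for all $\tau$. Therefore
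$$\limsup_L\big|\varphi_i(\tau)-\mathbb Ee^{-M_j(\tau_1^2+d^2\tau_2^2)/2}\big|=O(\chi^j\|\tau\|^{2p}).$$
Let $j\to\infty$. ∎

**Lemma 5.** *As $L\to\infty$, $\max_{\ell\le L}L^3\,|T_\ell-\beta\psi(\xi_\ell)|\to0$.*

*Proof.* For $\ell\le2\sqrt L$, both terms are at most $\psi(\rho^\ell)=o(L^{-3})$. By passing to subsequences, it suffices to treat $2\sqrt L<\ell\le L$ with $\mathbb E\Delta_\ell^2\to d^2$. Put $\delta=d^3/(3\pi)$. We must show that $L^3T_\ell\to\beta\delta$.

*Lower bound.* Apply Lemma 4 to the $K$ inputs of a neuron in layer $\ell$. By Skorokhod's representation, we may assume that $(z_u,\Delta_u)\to\sqrt{M^{(u)}}(N_u,dN_u')$ almost surely, with independent copies $M^{(u)}$ of $M$.

Let $J$ be the set of inputs with $M^{(u)}>0$ and $N_u>0$. Each input lies outside $J$ with probability $q$. The input vectors satisfy $h\to P$ and $L(h-h')\to dQ$, where
$$(P_u,Q_u)=\mathbf 1\{u\in J\}\sqrt{M^{(u)}}\,(N_u,N_u').$$
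If $J$ is nonempty, then
$$L^3F(\Sigma_\ell)=\frac{2L^3}k\|h\|\|h'\|\,\psi\big(\rho\cos\angle(h,h')\big)\to\frac{2\delta}k\,\frac{\|Q^\perp\|^3}{\|P\|}.$$
The limit is unchanged if $P_u$ and $Q_u$ change sign together. So Lemma 3 applies given $J$ and the $M^{(u)}$, despite the conditioning on $N_u>0$. Fatou's lemma gives
$$\liminf L^3T_\ell\ge\frac{2\delta}k\,\mathbb E\Big[\mathbf 1\{|J|\ge2\}\sum_{u\in J}M^{(u)}\Big]=\frac\delta k\,\mathbb E\big[K(1-q^{K-1})\big]=\beta\delta. \tag{11}$$
By (9), the same bound holds for $T_{\ell-j}$ with $j$ fixed.

*A first upper bound.* Stop the chain $T_\ell=I_0\le I_1\le\cdots$ of (7) at $n=\lfloor\sqrt L\rfloor$. The matrices $\Sigma_u$ with $|u|=n$ are i.i.d., independent of the $\lambda_u$, and have bounded $p$th moments. Their mean $\bar\Sigma$ has unit diagonal and off-diagonal entry $\xi_{\ell-n}$.

Independent centered variables satisfy $\mathbb E|\sum Y_u|^p\le2\sum\mathbb E|Y_u|^p$ [23]. Applied to each entry, this gives
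$$\mathbb E\Big\|\sum_{|u|=n}\lambda_u\Sigma_u-M_n\bar\Sigma\Big\|^p=O(\chi^n).$$
Couple Gaussian vectors through matrix square roots and use $\|B^{1/2}-\tilde B^{1/2}\|\le\|B-\tilde B\|^{1/2}$. This shows that
$$|F(B)-F(\tilde B)|=O\big(\|B-\tilde B\|^{1/2}(\|B\|+\|\tilde B\|)^{1/2}\big).$$
Hence $I_n=\psi(\rho^n\xi_{\ell-n})+O(\chi^{n/(2p)})$, and (9) gives $L^3I_n\to\delta$.

*The gaps in the chain.* Fix $j\ge1$ and consider the passage from $I_{j-1}$ to $I_j$. Let $E_u$ be the event that all other terms of the sum vanish when $u$ is replaced. On $E_u$, Lemma 1 shows that this replacement gains at least $\frac12\rho^j\mu_uF(\Sigma_u)$.

Each other term is $\mu_v$ times either $H_vH_v^\top$ or $(N_v)_+^2\Sigma_v$. Given the first $j$ generations of the tree and the $\mu_v$, these factors are independent of one another and of $\Sigma_u$. By (10), each vanishes with probability at least $q_{\ell-j}$. Thus
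$$I_j-I_{j-1}\ge\rho^j\,T_{\ell-j}\,w_j(q_{\ell-j}),$$
where $w_j(x)$ is the value of $\mathbb E\sum_{|u|=j}\frac12\mu_u\mathbf 1_{E_u}$ when each factor vanishes with probability $x$. The function $w_j$ is continuous and increasing.

At $x=q$, a branch leaving the path from the root to $u$ contributes nothing with probability $q$, whatever its height. This follows by induction from $q=\frac12+\frac12G(q)$. Each step of the path therefore supplies a factor $\mathbb E[Kq^{K-1}]/k=1-\beta$, so $w_j(q)=(1-\beta)^j$.

Subtract finitely many gaps from $I_n$, apply (11) and Lemma 4, and let the number of gaps grow:
$$\limsup L^3T_\ell\le\delta-\beta\delta\sum_{j\ge1}(1-\beta)^j=\beta\delta.\qquad∎$$

### A.4 Proof of Theorem 1

Define
$$U_n=\rho^n+\sum_{\ell=1}^{n-1}\rho^{n-\ell}\psi(\rho^\ell).$$
Induction with (4) and Lemma 2 gives $\rho^L\mathbb Ef^2\le\mathbb Eff'\le U_L\mathbb Ef^2$ for a fixed mask and input. Averaging over them,
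$$\rho^L\le\xi(\rho)\le U_L. \tag{12}$$
The series of $-\log\cos x$ in $x^2$ has nonnegative coefficients, so $\arccos(\rho^\ell)\le\sqrt\ell\,\vartheta$. Hence
$$\psi(\rho^\ell)\le\frac{\ell^{3/2}\vartheta^3}{3\pi}. \tag{13}$$

**(a)** By (12) and (13), $\xi(0)=0$ and $\xi'(1)=L$. So (2) gives
$$C=\frac{\xi'}L,\qquad\bar C=\frac{1-\xi}{L(1-\rho)}.$$
Integrating the first identity proves (a).

**(b)** The upper bound follows from (12). For the lower bound, remove the noise from all but the top $n$ layers. By Section 4.1, this cannot decrease $\xi$. The top layers form a network of depth $n$ with an independent random input, so
$$\xi\le U_n\quad\text{for every }1\le n\le L.$$

Put $w=1-r_L>0$ and $d_\ell=1-\rho^\ell$. Let $n$ be the first index with $d_n\ge w$. Since $r_L\ge\rho^L$, we have $n\le L$. We use two facts.

- The map $r\mapsto\rho(r+\psi(r))$ is increasing and $r_1\le r_0$. Hence $r_{L+1}\le r_L$, which says that $\rho\psi(r_L)\le(1-\rho)r_L$.
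- The ratio $\psi(1-y)/y^{3/2}$ increases in $y$. Indeed, $\pi\psi(1-y)=\int_0^y\arccos(1-x)\,dx$, and $\arccos(1-x)/\sqrt x$ is increasing.

For $0\le\ell<n$ we have $d_\ell<w$ and $r_L<\rho^\ell$. Therefore
$$\rho^{n-\ell}\psi(\rho^\ell)\le\rho\,\psi(r_L)\Big(\frac{d_\ell}w\Big)^{3/2}\le(1-\rho)\rho^\ell\Big(\frac{d_\ell}w\Big)^{3/2}=(d_{\ell+1}-d_\ell)\Big(\frac{d_\ell}w\Big)^{3/2}.$$
A left Riemann sum of a decreasing function dominates its integral, so
$$1-\xi\ge\sum_{\ell=0}^{n-1}(d_{\ell+1}-d_\ell)\Big(1-\Big(\frac{d_\ell}w\Big)^{3/2}\Big)\ge\int_0^w\Big(1-\Big(\frac yw\Big)^{3/2}\Big)dy=\frac35w.$$
Divide by $L(1-\rho)$.

**(c)** By (12) and (13),
$$1-\bar C\le\frac{\rho^L-1+L(1-\rho)}{L(1-\rho)}+\frac{\rho\,\vartheta^3}{3\pi L(1-\rho)}\sum_{\ell<L}\ell^{3/2}.$$
The first term is at most $(L-1)(1-\rho)/2\le(L-1)\vartheta^2/4$. The second is at most $S_L\vartheta$, because $\sec\vartheta\ge1+\vartheta^2/2$.

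For the dense network, $r_L=\rho^L+\sum_{\ell=1}^{L-1}\rho^{L-\ell}\psi(r_\ell)$ and $1-r_\ell=\ell\vartheta^2/2+O_L(\vartheta^3)$. Thus $\psi(r_\ell)=\ell^{3/2}\vartheta^3/(3\pi)+O_L(\vartheta^4)$, which gives the stated expansion. ∎

### A.5 Proof of Theorem 2

Put $s=t^2/2$. In both parts we use the fact that if concave functions converge pointwise on $(0,\infty)$ to a differentiable function, their derivatives converge too.

**(a)** Let $\rho=1-s/L^3$ and $y_\ell=L^2(1-\xi_\ell)\in[0,s]$. By (8) and Lemma 5, uniformly in $\ell<L$,
$$y_{\ell+1}-y_\ell=\frac1L\Big(s-\frac{\beta(2y_\ell)^{3/2}}{3\pi}+o(1)\Big),\qquad y_1=\frac sL.$$
This is an Euler scheme with a Lipschitz right side. Gronwall's inequality gives $y_L\to sV(\beta\sqrt{2s})$.

As a function of $s$, $y_L$ is concave with derivative $C(1-s/L^3)$. The derivative of the limit is $W(\beta t)$. For the dense network the sign-change term is exactly $\psi(r_\ell)$, so the same argument applies with $\beta=1$.

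**(b)** Since $\chi'(1)>0$, there is $p\in(\frac12,1)$ with $\chi(p)<1$. Subadditivity gives $\mathbb EM_j^p\le\chi(p)^j$. Hence $\mathbb E|z_\ell|$ decays exponentially in $\ell$.

Expand $z_{\ell+1}z_{\ell+1}'=\frac2k\sum_{u,v}\theta_u\theta_v'h_uh_v'$ and use subadditivity of the negative part. The diagonal terms contribute at most $\psi(\rho)$. Distinct inputs are independent, so
$$T_{\ell+1}\le\psi(\rho)+\frac{2\,\mathbb EK^2}k\big(\mathbb E|z_\ell|\big)^2.$$
Thus $T_\ell\le\psi(\rho)+b_\ell$ for a summable sequence $b_\ell$ that does not depend on $\rho$. For $\rho=1-s/L$, (8) gives
$$0\le\xi_L-\rho^L\le L\psi(\rho)+\sum_{\ell\ge1}\min\big(b_\ell,\psi(\rho^\ell)\big).$$
The first term is $O(L^{-1/2})$, and the sum tends to zero by dominated convergence. So the concave functions $1-\xi_L(1-s/L)$ converge to $1-e^{-s}$. Their derivatives $C(1-s/L)$ converge to $e^{-s}$. ∎

## B Limitations

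**Model.** The weights are Gaussian and independent of the mask, and the mask is the same in both passes. The networks have no biases, weight sharing, normalization or skip connections. We report no experiments.

**Averaging.** The quantity $C$ is a ratio of expectations. By the law of large numbers, it is the limit of the measured cosine for a sum of many independent copies of the network. In a single narrow network it can be dominated by rare draws. Theorem 2 takes the width to infinity before the depth, and we give no rate for the first limit.
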